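\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\var}{\operatorname{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}_\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Bayesian Entropy Estimation with Infinite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian Context Trees (BCT) prior induces a posterior on the entropy rate of a discrete time series. This posterior is known to be asymptotically normal for Markov chains whose order is below a fixed, known bound. We allow trees of arbitrarily large depth, and sources with infinite memory decaying like $\rho^k$. We obtain a contraction rate for every $\rho<1$. When the R\'enyi entropy rate of order $1/2$ is below $2\log(1/\rho)$, and under a mild nondegeneracy condition, we prove an almost sure Bernstein--von Mises theorem in total variation, so that credible intervals have asymptotically exact coverage. Counterexamples show that the threshold is sharp and that nondegeneracy cannot be dropped, although a small change to the prior makes it unnecessary. On $m$ symbols, the theorem then holds for all non-uniform positive sources with memory decay $\rho^k$ if and only if $\rho\le m^{-1/2}$.
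\end{abstract}

\begin{IEEEkeywords}
Entropy rate, Bayesian context trees, Bernstein--von Mises theorem, chains of infinite order, R\'enyi entropy
\end{IEEEkeywords}

\section{Introduction}

How accurately the entropy rate of a source can be learned from one realisation is a question that goes back to Shannon~\cite{shannon}; see~\cite{verdu} for a survey. In its main applications, such as text and neural spike trains, there is little reason to believe that the source has finite memory, and still less that a bound on the memory is known.

Papageorgiou and Kontoyiannis~\cite{truly} approach the problem through the Bayesian Context Trees (BCT) framework~\cite{bct}, which is built on context-tree weighting (CTW)~\cite{ctw}. Their main result, Theorem~2 of~\cite{truly}, says that the posterior of the entropy rate, centred and scaled, almost surely converges weakly to a Gaussian. It requires the maximal tree depth $D$ to be fixed and the source to be a positive Markov chain of order at most $D$. The posterior then settles on a single tree, and the delta method applies. With infinite memory there is no true finite tree, and the number of parameters may grow like a power of the sample size $n$.

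The first contribution of this paper is a contraction rate (Theorem~\ref{thm:rate}) for all positive sources whose dependence on symbols more than $k$ steps back is $O(\rho^k)$, for some $\rho<1$. No upper bound is placed on $D$, and the prior does not involve $\rho$.

The second and main contribution is a Bernstein--von Mises theorem (Theorem~\ref{thm:bvm}), valid when
\begin{equation}\label{eq:threshold}
H_{1/2}<2\log(1/\rho),
\end{equation}
where $H_{1/2}$ is the R\'enyi entropy rate of order $1/2$. It contains the theorem of~\cite{truly}, strengthens weak convergence to total variation, and shows that the limiting variance is positive for every source except the uniform i.i.d.\ one. It also gives a central limit theorem (CLT) for the posterior mean and exact asymptotic coverage of credible intervals. For the standard BCT prior we assume that the nonzero oscillations of the transition kernel are not doubly exponentially small. For a slightly modified prior no such assumption is needed.

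The third contribution is to show that these hypotheses are needed. Beyond the threshold~\eqref{eq:threshold}, the posterior can miss the true value by as much as the exponent in Theorem~\ref{thm:rate} allows (Theorem~\ref{thm:sharp}). Without nondegeneracy, coverage under the standard prior can fail however small $\rho$ is (Theorem~\ref{thm:hodges}). All logarithms are natural.

\section{Background: Entropy Estimation and Infinite Memory}

\noindent{\bf Plug-in estimators. }
The closest CLT for infinite memory is that of Gabrielli, Galves and Guiol~\cite{ggg}, for the empirical conditional entropy on $m$ symbols. It assumes $\rho<1/m$ and a block-length in a window that depends on $\rho$. Bounding their approximation error quadratically would extend this to $\rho<m^{-1/2}$, which is still more restrictive than~\eqref{eq:threshold}. Concentration inequalities for plug-in estimators are given in~\cite{cm,sf}.

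\medskip\noindent{\bf Bayesian estimators. }
The asymptotic theory of BCT in~\cite{truly,theory,branch} is for fixed depth, and the recent CLT for Dirichlet predictive entropies in~\cite{schurmann} is for fixed Markov order. For independent observations, Bernstein--von Mises theorems under histogram and tree priors appear in~\cite{cr,rockova,cart}. We borrow several ideas from this literature. Bias caused by adaptive priors is exhibited in~\cite{rr,cr}, and is excluded by self-similarity assumptions in~\cite{rockova}. Forcing the first layers into the model is due to Ray~\cite{ray} and is used for trees in~\cite{cart}. The device of extending a branch to reach an omitted coefficient is also from~\cite{cart}.

\medskip\noindent{\bf Sources. }
Let $A=\{0,\ldots,m-1\}$, $m\ge2$. A {\em past} is a sequence $x=(\ldots,x_{-1},x_0)$, and $xa$ is $x$ followed by $a$. Words are written in time order, and $[s]$ is the set of pasts ending in $s$. A {\em kernel} $g$ assigns to each past a probability vector $g(x)=(g(a|x))_{a\in A}$. For a real or vector-valued function $f$, let $\var_kf$ be the supremum of the Euclidean distance $|f(x)-f(y)|$ over pasts sharing their last $k$ symbols, and let $|f|_\rho=\sup_{k\ge0}\rho^{-k}\var_kf$. For $\rho\in(0,1)$, the class $\G$ consists of the kernels with
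\[
g(a|x)\ge\kappa\quad\mbox{for all }a,x,\qquad |g|_\rho\le L,
\]
for some $\kappa,L>0$. We call $g\equiv1/m$ {\em uniform}.

Let $Pf(x)=\sum_ag(a|x)f(xa)$, and let $\mu$ be a $P$-invariant law, which exists by compactness. We write $\mu f=\int f\,d\mu$, $\mu(s)=\mu([s])$, and $\|\cdot\|$ for the norm of $L^2(\mu)$. The following facts are classical~\cite{bowen}:
\begin{gather}
\kappa^{|s|}\le\mu(s)\le(1-\kappa)^{|s|},\qquad \mu(s)\asymp g(s|x),\qquad \mu(st)\asymp\mu(s)\mu(t),\label{eq:gibbs}\\
\|P^jf-\mu f\|_\infty\le|P^jf|_\rho\le Cr^j|f|_\rho .\label{eq:mix}
\end{gather}
Here $g(s|x)$ is the probability that the word $s$ follows $x$, and $r<1$ and all constants depend only on $m,\rho,\kappa,L$. Indeed, with $B=L/(\kappa(1-\rho))$ we have $g(s|x)\le e^{B\rho^k}g(s|y)$ when $x,y$ share their last $k$ symbols. This gives~\eqref{eq:gibbs}, and also
$\var_k(P^jf)\le\var_{k+j}f+(1-e^{-B\rho^k})\var_0f$.
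So a fixed power of $P$ strictly contracts the seminorm $\var_0f+(2Be^B)^{-1}|f|_\rho$, which gives~\eqref{eq:mix}. In particular, $\mu$ is unique and ergodic.

Throughout, $\{X_i\}$ is the stationary process with kernel $g\in\G$, and $X^i=(\ldots,X_{i-1},X_i)$. Its entropy rate is $H^*=H(g)=\mu h$, where $h=-\ip{g}{\log g}$. Objects defined from another kernel $q$ carry the subscript $q$.

\medskip\noindent{\bf The memory exponent. }
Put $w_s=\sqrt{\mu(s)}\,\rho^{|s|}$. By~\eqref{eq:gibbs}, the limit
\[
\Phi(p)=\lim_{k\to\infty}\frac1k\log\sum_{|s|=k}w_s^{2p}
\]
exists and is continuous and strictly decreasing, with $\Phi(0)>0>\Phi(1)$. Let $\gamma=\gamma(g,\rho)\in(0,1)$ be its zero, so that
\begin{equation}\label{eq:sum}
\sum\nolimits_sw_s^{2p}<\infty\quad\mbox{for all }p>\gamma.
\end{equation}
Since $H_{1/2}=\lim_k(2/k)\log\sum_{|s|=k}\sqrt{\mu(s)}$, condition~\eqref{eq:threshold} says exactly that $\gamma<1/2$.

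If $g$ is not uniform, then $\mu$ is singular with respect to the uniform law, so the affinity $\sum_{|s|=k}\sqrt{\mu(s)m^{-k}}$ tends to zero. It is submultiplicative up to a constant, so it decays exponentially and $H_{1/2}<\log m$. Thus {\em $\rho\le m^{-1/2}$ implies $\gamma<1/2$ for every non-uniform $g\in\G$.}

\medskip\noindent{\bf Influence functions. }
As in the usual martingale approximation of ergodic sums, let
\[
u=\sum_{j\ge0}(P^jh-H^*),\qquad \psi(a|x)=-\log g(a|x)-H^*+u(xa)-u(x).
\]
Then $u=h-H^*+Pu$, $\ip g\psi=0$, and $\|\psi\|_\infty+|\psi|_\rho\le C(m,\rho,\kappa,L)$. Also
$\sum_{i=1}^n\psi(X_i|X^{i-1})=-\log\mu(X_1^n)-nH^*+O(1)$,
so $\sigma^2=\E\,\psi(X_1|X^0)^2$ is the minimal coding variance of~\cite{second}.

For a word $s$, let $f_s$ denote the $\mu$-average of $f$ over $[s]$, and let $\omega(s)=\sup_{x,y\in[s]}|g(x)-g(y)|$. The {\em context} of $x$ is its shortest suffix $s$ with $\omega(s)=0$, if there is one. Define $\psi^*(x)=\psi_s$ if $x$ has context $s$, and $\psi^*(x)=\psi(x)$ if it has none. Clearly $\ip g{\psi^*}=0$ and $|\psi^*|_\rho\le|\psi|_\rho$. Since $g$ is constant on contexts, $\psi^*(X_1|X^0)$ and $(\psi-\psi^*)(X_1|X^0)$ are uncorrelated. Hence $\sigma_*^2:=\E\,\psi^*(X_1|X^0)^2\le\sigma^2$.

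\begin{lemma}\label{lem:pos}
If $g$ is not uniform, then $\sigma_*^2>0$.
\end{lemma}
\begin{proof}
Suppose $\sigma_*^2=0$. By continuity, $\psi^*\equiv0$. Let $v_k=\var_ku$, and let $p_x$ be the probability vector proportional to $(e^{u(xa)})_a$. Writing $\KL$ for relative entropy,
\[
u(x)=\log\sum\nolimits_ae^{u(xa)}-H^*-\KL(g(x)\|p_x).
\]
Let $x,y$ share their last $k$ symbols. If they have a context of length at most $k$, then $g(x)=g(y)$, and $u=h-H^*+Pu$ gives $|u(x)-u(y)|\le v_{k+1}$. Otherwise, $\psi^*(x)=0$ says that $g(a|x)\propto e^{\bar u(a)}$, where $|\bar u(a)-u(xa)|\le v_{k+1}$. Then $\KL(g(x)\|p_x)\le Cv_{k+1}^2$, and likewise at $y$. Therefore $v_k\le v_{k+1}(1+Cv_{k+1})$ for all $k$. As $\sum v_k<\infty$, iterating gives $v_0=0$. So $u$ is constant, and $\psi^*\equiv0$ forces $g$ to be uniform.
\end{proof}

\section{Bayesian Context Trees of Unrestricted Depth}

\noindent{\bf Model prior. }
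The children of a word $s$ are the words $bs$, $b\in A$. All trees are finite and proper, meaning that each node has $0$ or $m$ children. A tree $T$ is identified with its set of leaves, and $T^\circ$ denotes its set of internal nodes. The {\em standard prior}~\cite{bct,branch} is the law of the branching process in which each node of depth less than $D$ is a leaf with probability $\beta$, and nodes of depth $D$ are leaves. Here $\beta\in(0,1)$ is arbitrary. The {\em padded prior} is the same, except that all nodes of depth less than $d_n=\lfloor\sqrt{\log n}\rfloor$ are internal; it requires $D\ge d_n$.

We allow any deterministic sequence $D=D_n$ such that
\begin{equation}\label{eq:D}
\var_{D_n}g=O(n^{-1/2}).
\end{equation}
This is assumed throughout. It holds in the setting of~\cite{truly}, and it holds for all $\rho$ and all $g\in\G$ if $D_n/\log n\to\infty$.

\medskip\noindent{\bf Prior on parameters. }
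The leaves carry independent $\mathrm{Dir}(1/2,\ldots,1/2)$ vectors $\theta_t$. The pair $(T,\theta)$ defines the kernel $q$ equal to $\theta_t$ on $[t]$, and its entropy rate $\bar H=H(q)$. We write $\pi$ for the prior, and $\pi_n$ for the posterior given $X_1^n$ with initial context $X_{-D+1}^0$.

\medskip\noindent{\bf Marginal likelihood. }
Let $e_a$ be the unit vectors of $\mathbb R^m$. With sums over the $i\in\{1,\ldots,n\}$ for which $X^{i-1}\in[s]$, put
\[
N_s=\sum1,\qquad \mathbf N_s=\sum e_{X_i},\qquad Z_s=\sum\big(e_{X_i}-g(X^{i-1})\big),\qquad\hat\theta_s=\mathbf N_s/N_s .
\]
Let $P_{e,s}$ and $\hat P_s$ be the Dirichlet average and the maximum of $\prod_a\theta(a)^{\mathbf N_s(a)}$, and let $\hat P_T=\prod_{t\in T}\hat P_t$. Then
\begin{equation}\label{eq:kt}
\pi_n(T)\propto\pi(T)\prod_{t\in T}P_{e,t},\qquad P_{e,s}\asymp(N_s+1)^{-(m-1)/2}\hat P_s,
\end{equation}
the second relation holding uniformly in the counts by Stirling's formula. Given $T$, the $\theta_t$ are independent $\mathrm{Dir}(\mathbf N_t+1/2)$ vectors under $\pi_n$.

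\medskip\noindent{\bf Frequent words. }
From now on $n$ is large. Positive constants $c,C$ may change from line to line. They, and all $O$ and $o$ terms, are uniform over the words, trees and parameters under consideration. Statements apply to both priors unless we say otherwise.

Let $\nu=\log\rho/\log\kappa$ and $\alpha=\nu/(1+2\nu)$. By~\eqref{eq:gibbs},
\begin{equation}\label{eq:alpha}
w_s^2\le\mu(s)^{1+2\nu},\quad\mbox{so that}\quad \mu(s)\le n^{2\alpha-1}\ \Rightarrow\ nw_s^2\le1 .
\end{equation}
Let $\V=\{s:\mu(s)\ge n^{\alpha-1}\}$. Its words have length at most $\ell=\lceil C\log n\rceil$, and $|\V|\le n$. Call $f$ {\em tame} if $\|f\|_\infty=O(1)$ and $|f|_\rho=O(\rho^{-\ell})$. Bounded functions of the last $\ell$ symbols are tame, as are $g$, $\psi$, and sums, products and norms of tame functions. By~\eqref{eq:mix}, there is an integer $J\asymp\log n$ with
\begin{equation}\label{eq:tame}
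\|P^Jf-\mu f\|_\infty=O(n^{-2})\quad\mbox{for tame }f.
\end{equation}

\begin{lemma}\label{lem:counts}
Almost surely, for all large $n$, all $s\in\V$ and all trees $T\subset\V$,
\begin{align}
|N_s-n\mu(s)|+|Z_s|&\le C\sqrt{n\mu(s)}\,\log n,\label{eq:c1}\\
|\mathbf N_s-N_sg_s-Z_s|&\le C\sqrt n\,w_s\log n,\label{eq:c2}\\
\sum\nolimits_{t\in T}|Z_t|^2/(n\mu(t))&\le C(|T|+\log\log n).\label{eq:c3}
\end{align}
In particular, $N_s=(1+o(1))n\mu(s)$ and $N_s|\hat\theta_s-g_s|^2\le C\log^2n$.
\end{lemma}
\begin{proof}
We use Freedman's inequality~\cite{freedman}: for a martingale started at zero with increments bounded by $K$, the probability that its modulus exceeds $C(\sqrt{Vy}+Ky)$ while its predictable variance is at most $V$ is at most $2e^{-y}$.

Let $f$ be $1_{[s]}$ or a coordinate of $\rho^{-|s|}1_{[s]}(g-g_s)$. Then $f$ is tame and $P^J(f^2)\le C\mu(s)$. Along each residue class modulo $J$, the variables $f(X^i)-P^Jf(X^{i-J})$ are martingale differences. Apply the inequality to each class with $y=4\log n$, add, and use~\eqref{eq:tame}. A union bound and the Borel--Cantelli lemma give~\eqref{eq:c2} and the bound on $N_s$. Each coordinate of $Z_s$ is a martingale with predictable variance at most $N_s$, which gives the rest of~\eqref{eq:c1}.

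For~\eqref{eq:c3}, fix a tree $T$, an integer $i\ge2$, a unit vector $(z_t)_{t\in T}\in\mathbb R^{m|T|}$, and $y=C(|T|+\log i)$. By Hoeffding's lemma,
\[
\exp\sum_{t\in T}\bigg\{\frac{\sqrt y\,\ip{z_t}{Z_t}}{\sqrt{2^i\mu(t)}}-\frac{y|z_t|^2N_t}{2^{i+1}\mu(t)}\bigg\}
\]
is a supermartingale in $n$, so the probability that it ever exceeds $e^y$ is at most $e^{-y}$. There are at most $4^K$ trees with $K$ leaves, and the unit sphere has a $1/2$-net of size at most $5^{mK}$. So almost surely, for large $i$, there is no exceedance for any tree and any net point. When $2^i\le n<2^{i+1}$ and $T\subset\V$, the subtracted terms add up to at most $2y$. Hence $\sum_t\ip{z_t}{Z_t}/\sqrt{2^i\mu(t)}\le3\sqrt y$ on the net, and~\eqref{eq:c3} follows.
\end{proof}

The next lemma is what removes the bound on the depth. It is a version of the prior mass argument of~\cite{ggv}, applied separately below each node.

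\begin{lemma}\label{lem:env}
Almost surely, $\pi_n(T\not\subset\V)=O(1/n)$.
\end{lemma}
\begin{proof}
Consider the words $s$ with $\mu(s)\le n^{2\alpha-1}$ whose parent has probability greater than $n^{2\alpha-1}$. By~\eqref{eq:gibbs}, $|s|>d_n$, and there is $k=\lfloor c\log n\rfloor$ such that $s$ and its first $k$ generations of descendants lie in $\V$. If $T\not\subset\V$, then some such $s$ is a node of $T$ whose subtree reaches generation $k$. Fix $s$; we may assume $|s|+k\le D$. This event has posterior probability at most $U/(\beta P_{e,s})$, where
\[
U=\sum\nolimits_\tau\pi^s(\tau)\prod\nolimits_{t\in\tau}P_{e,t},
\]
$\pi^s$ is the prior on subtrees rooted at $s$, and the sum is over subtrees reaching generation $k$. Let $\Lambda$ be the product of $g(X_i|X^{i-1})$ over the $i\in\{1,\ldots,n\}$ with $X^{i-1}\in[s]$.

For $x\in[s]$ we have $\sum_ag(a|x)^2/g_s(a)\le1+C\rho^{2|s|}$. Therefore
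$\Lambda\,e^{-C\rho^{2|s|}N_s}\prod_ag_s(a)^{-\mathbf N_s(a)}$
has mean at most one, and exceeds $n^3$ with probability at most $n^{-3}$. By~\eqref{eq:kt}, \eqref{eq:alpha} and~\eqref{eq:c1}, almost surely for all large $n$ and all these $s$,
\begin{equation}\label{eq:den}
P_{e,s}\ge n^{-C}\Lambda .
\end{equation}

For $t\in\V$, let $B_t$ be the ball of radius $n^{-\alpha/3}$ about $g_t$. Its prior mass is at most $\zeta/2$, where $\zeta=Cn^{-\alpha/3}$. By Lemma~\ref{lem:counts} and Chebyshev's inequality, its $\mathrm{Dir}(\mathbf N_t+1/2)$ mass is at least $1/2$. So $U\le U'$, where $U'$ is obtained by replacing $P_{e,t}$, at every leaf of generation less than $k$, with twice the same integral restricted to $B_t$. The balls are deterministic, and for each fixed $(\tau,\theta)$ the likelihood divided by $\Lambda$ has mean one. Hence
\[
\E[U'/\Lambda]\le\sum\nolimits_\tau\pi^s(\tau)\,\zeta^{\#\{\text{leaves of $\tau$ in generations}\,<\,k\}} .
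\]
Let $z_i$ be the expected factor contributed by an unconstrained subtree rooted in generation $k-i$. Then $z_0=1$ and $z_i=\beta\zeta+(1-\beta)z_{i-1}^m$. By induction, $z_i\le\min\{1,\zeta+(1-\beta)^i\}$, which is at most $n^{-c}$ for $i\ge k/2$. Sum over the $m^k$ possible paths to generation $k$, keeping one sibling subtree at each step of the path. This gives
\[
\E[U'/\Lambda]\le m^k\prod\nolimits_{i<k}z_i\le e^{-c\log^2n}.
\]
Markov's inequality, a union bound over $s$, the Borel--Cantelli lemma and~\eqref{eq:den} complete the proof.
\end{proof}

\noindent{\bf Size and accuracy of posterior trees. }
Let $f_T$ be the function equal to $f_t$ on $[t]$, $t\in T$. Put
\[
\eta_s^2=\sum\nolimits_b\mu(bs)|g_{bs}-g_s|^2\le\mu(s)\omega(s)^2\le L^2w_s^2 .
\]
The functions $\sum_b1_{[bs]}(g_{bs}-g_s)$ are orthogonal, so
\begin{equation}\label{eq:haar}
\|g-g_T\|^2=\sum_{s\notin T^\circ}\eta_s^2,\qquad \|g_S-g_T\|^2=\sum_{s\in S^\circ\triangle T^\circ}\eta_s^2 .
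\end{equation}
Let $R$ be the smallest tree whose internal nodes include every $s$ of length less than $D$ for which $|s|<d_n$ or $n\eta_s^2>1$. By~\eqref{eq:gibbs} and~\eqref{eq:alpha}, $R\subset\V$.

\begin{lemma}\label{lem:good}
Almost surely, with posterior probability $1-O(1/n)$, the tree $T$ is {\em good}, meaning that
\begin{equation}\label{eq:good}
T\subset\V,\qquad|T|\le C|R|,\qquad n\eta_s^2\le C\log^2n\quad\mbox{for all }s\notin T^\circ .
\end{equation}
For each $p\in(\gamma,1)$, good trees satisfy
\begin{equation}\label{eq:good2}
|T|\le Cn^p,\qquad\|g-g_T\|^2\le Cn^{p-1}\log^2n,\qquad\max_{t\in T}\omega(t)\le n^{-c}.
\end{equation}
\end{lemma}
\begin{proof}
Let $T\subset\V$, and let $S$ be the tree with $S^\circ=T^\circ\cup R^\circ$, so that $|S|\le|T|+|R|$. Each leaf $t$ of $S$ has $|t|\ge d_n$ or $|t|=D$. Using~\eqref{eq:c2} in the first case and~\eqref{eq:D} in the second, $|\mathbf N_t-N_tg_t-Z_t|\le C\sqrt{n\mu(t)}$. Now $\hat P_T\le\hat P_S$, and $\hat P_R$ is at least the likelihood of $g_R$. Bounding relative entropy by the $\chi^2$ divergence, and using~\eqref{eq:c3} and~\eqref{eq:haar},
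\[
\log\frac{\hat P_T}{\hat P_R}\le C\sum_{t\in S}N_t|\hat\theta_t-g_t|^2+Cn\|g_S-g_R\|^2\le C(|S|+\log\log n).
\]
Since $N_t\ge n^\alpha/2$ on $T$ and $\pi(R)\ge e^{-C|R|}$, \eqref{eq:kt} gives
$\pi_n(T)\le\pi(T)\exp\{(C|R|-c|T|)\log n\}$.
Summing over $T$ and using Lemma~\ref{lem:env} proves the first two properties in~\eqref{eq:good}.

Next, let $n\eta_s^2>K\log^2n$, with $K$ a large constant. Then $|s|<D$ by~\eqref{eq:D}, so $s\in R^\circ$. If $s\notin T^\circ$, let $T'$ be the smallest refinement of $T$ in which $s$ is internal. It has at most $m\ell$ new leaves, and the map $T\mapsto T'$ is at most $(\ell+1)$-to-one. Refinement never lowers the maximum likelihood, so Pinsker's inequality and Lemma~\ref{lem:counts} give
\[
\log(\hat P_{T'}/\hat P_T)\ge\sum\nolimits_bN_{bs}\KL(\hat\theta_{bs}\|\hat\theta_s)\ge cn\eta_s^2-C\log^2n .
\]
The prior and the remaining factors in~\eqref{eq:kt} cost at most $e^{C\log^2n}$. Thus $\pi_n(s\notin T^\circ)\le(\ell+1)e^{(C-cK)\log^2n}$, and a union bound over $s\in\V$ completes the proof of~\eqref{eq:good}.

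Passing to a suffix increases $w_s$, so every $s\in R^\circ$ has $|s|<d_n$ or $L^2nw_s^2>1$. By~\eqref{eq:sum}, $|R|\le Cn^p$. The second bound in~\eqref{eq:good2} follows from~\eqref{eq:haar} and $\min\{1/n,w_s^2\}\le n^{p-1}w_s^{2p}$.

Finally, suppose $\delta=\|g-g_T\|_\infty>0$ is attained at $x\in[t]$, $t\in T$, and let $k$ be least with $L\rho^k\le\delta/2$. Since $\delta\le L\rho^{|t|}$, we have $k>|t|$. So $|g-g_T|\ge\delta/2$ at all pasts sharing their last $k$ symbols with $x$, and $\|g-g_T\|^2\ge\kappa^k\delta^2/4\ge c\delta^{2+1/\nu}$. As $\omega\le2\delta$ on $T$, the last bound follows.
\end{proof}

\noindent{\bf The top of the tree. }
We call $g$ {\em nondegenerate} if, for every $\epsilon>0$, all sufficiently long words $s$ satisfy
\begin{equation}\label{eq:N}
\omega(s)=0\qquad\mbox{or}\qquad\omega(s)\ge\exp(-e^{\epsilon|s|}).
\end{equation}
Every finite-memory kernel is nondegenerate. So is, for example, the binary autoregression with log-odds $b_0+b_1\sum_{j\ge0}\rho^jx_{-j}$, $b_1\ne0$, for which $\omega(s)\asymp\rho^{|s|}$.

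\begin{lemma}\label{lem:top}
Let $g$ be nondegenerate and use the standard prior. There are deterministic integers $d=d(n)\le d_n$, with $d/\log\log n\to\infty$, such that the following holds almost surely. With posterior probability $1-O(n^{-c})$, a word $s$ of length less than $d$ belongs to $T^\circ$ if and only if $\omega(s)>0$.
\end{lemma}
\begin{proof}
With $c$ as in~\eqref{eq:good2}, let $d$ be the smaller of $d_n$ and the least length (possibly infinite) of a word with $0<\omega(s)\le n^{-c}$. By~\eqref{eq:N}, $d/\log\log n\to\infty$. Every leaf $t$ of a good tree with $|t|<d$ has $\omega(t)=0$, which proves the ``if'' part.

Now let $|s|<d$ and $\omega(s)=0$, and let $\tau\subset\V$ be a subtree rooted at $s$ with $K\ge2$ leaves. At these leaves $\mathbf N_t-N_tg_s=Z_t$. The smallest tree containing $\tau$ lies in $\V$ and has at most $K+md_n$ leaves. Applying~\eqref{eq:c3} to it gives $\prod_{t\in\tau}\hat P_t\le e^{C(K+d_n)}\hat P_s$. One leaf has $N_t\ge N_s/K$, and the others have $N_t\ge n^\alpha/2$. So, by~\eqref{eq:kt},
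\[
\prod\nolimits_{t\in\tau}P_{e,t}\big/P_{e,s}\le e^{C(K+d_n)}n^{-\alpha(K-1)/2}\le n^{-\alpha/3}.
\]
Hence $\pi_n(s\in T^\circ,\,T\subset\V)\le n^{-\alpha/3}/\beta$. There are only $n^{o(1)}$ such words $s$.
\end{proof}

\section{The Posterior of the Entropy Rate}

We begin with an exact identity. For $q\in\G$, integrate $\ip q\psi$ with respect to $\mu_q$. The terms involving $u$ cancel by invariance, leaving
\begin{equation}\label{eq:identity}
H(q)-H(g)=\mu_q\ip{q-g}{\psi}-\mu_q\,\KL(q\|g).
\end{equation}
The next lemma replaces $\mu_q$ by $\mu$, using a truncated form of the perturbation formula of~\cite{schweitzer}. The cost is only a logarithmic factor, although the state space has polynomial size.

\begin{lemma}\label{lem:exp}
Fix $c_0>0$. Uniformly over kernels $q$ of memory at most $\ell$ with $\|q-g\|_\infty\le n^{-c_0}$,
\begin{gather}
\mu_qf=(1+o(1))\mu f+O(n^{-2})\quad\mbox{for tame }f\ge0,\label{eq:e1}\\
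H(q)-H^*=\mu\ip{q-g}\psi+O\big((\|q-g\|^2+n^{-2})\log n\big),\label{eq:e2}\\
\|\psi_q-\psi\|_\infty=o(1).\label{eq:e3}
\end{gather}
\end{lemma}
\begin{proof}
Since $Jn^{-c_0}\to0$, we have $P_q^jf=(1+o(1))P^jf$ for all $f\ge0$ and $j\le J$. Together with $\mu_qf=\mu_qP_q^Jf$ and~\eqref{eq:tame}, this gives~\eqref{eq:e1}.

Let $\Delta=|q-g|$ and $f=\ip{q-g}\psi$, which are tame. By invariance and~\eqref{eq:tame},
\[
\mu_qf-\mu f=\sum_{j<J}\mu_q(P_q-P)P^jf+O(n^{-2}).
\]
Here $|(P_q-P)P^jf|\le C\Delta\,P^{j+1}\Delta\le C\Delta\,P_q^{j+1}\Delta$. As $P_q$ is a contraction of $L^2(\mu_q)$, each term is $O(\mu_q\Delta^2)$. So is the last term of~\eqref{eq:identity}. Applying~\eqref{eq:e1} to $\Delta^2$ gives~\eqref{eq:e2}.

For any $f$, we have $\|P_q^jf-P^jf\|_\infty\le Cjn^{-c_0}\|f\|_\infty$. So, by~\eqref{eq:tame}, $\var_0(P_q^Jf)\le n^{-c}\var_0f$ for functions of the last $\ell$ symbols. The operator $P_q$ preserves this class and does not increase $\var_0$. Hence $\sum_{j\ge J}\var_0(P_q^jh_q)=O(Jn^{-c})$. The corresponding tail for $g$ is $o(1)$ by~\eqref{eq:mix}, and $\sum_{j<J}\|P_q^jh_q-P^jh\|_\infty=O(J^2n^{-c_0})$. Thus $\var_0(u_q-u)\to0$, which with~\eqref{eq:e2} gives~\eqref{eq:e3}.
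\end{proof}

Now fix the data and a good tree $T$. Write $\theta_t=G_t/\bar G_t$, where the $G_t(a)$ are independent Gamma variables with shapes $\mathbf N_t(a)+1/2$ and unit scale, and $\bar G_t=\sum_aG_t(a)$. Let $\bar\theta_t$ be the mean of $\theta_t$, and put
\[
W=\sum_{t\in T}\sum_aG_t(a)\big(\psi_t(a)-\ip{\bar\theta_t}{\psi_t}\big),\qquad
\sigma_T^2=\sum_{t\in T}\frac{N_t+m/2}{n}\,\mathrm{Var}_{\bar\theta_t}(\psi_t)=O(1).
\]
Then $W$ has mean zero and variance $n\sigma_T^2$. Its coefficients are bounded and the shapes add up to $O(n)$, so for each fixed real $z$,
\begin{equation}\label{eq:cgf}
\log\E_{\pi_n}\big[e^{zW/\sqrt n}\,\big|\,T\big]=z^2\sigma_T^2/2+O(n^{-1/2}).
\end{equation}
Let $\mathcal E$ be the event that $|G_t-\mathbf N_t|\le C\sqrt{n\mu(t)}\log n$ for all $t\in T$. By Chernoff's bound, it has conditional probability $1-O(1/n)$. On $\mathcal E$ we have $|\theta_t-g_t|\le C\log n/\sqrt{n\mu(t)}$, so
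\begin{equation}\label{eq:q}
\|q-g\|_\infty\le n^{-c},\qquad\|q-g_T\|^2\le C|T|n^{-1}\log^2n .
\end{equation}

\begin{lemma}\label{lem:lin}
Let $p\in(\gamma,1)$. Almost surely, for all large $n$, all good $T$ and all trees $T_0$ with $T_0^\circ\subset T^\circ$, we have on $\mathcal E$,
\begin{equation}\label{eq:lin}
n(\bar H-H^*)=W+\sum_{t\in T_0}\ip{Z_t}{\psi_t}+\mathrm{Err},
\end{equation}
where
\begin{equation}\label{eq:err}
|\mathrm{Err}|\le Cn^p\log^3n+C\sqrt n\log n\bigg(\sum_{s\in T^\circ\setminus T_0^\circ}w_s+\sum_{t\in T:\,\omega(t)>0}w_t\bigg)+Cn\sum_{s\notin T^\circ}\eta_sw_s .
\end{equation}
\end{lemma}
\begin{proof}
Both $\bar G_t$ and $N_t$ equal $n\mu(t)+O(\sqrt{n\mu(t)}\log n)$, so
\[
n\mu(t)(\theta_t-g_t)=(G_t-\bar G_t\bar\theta_t)+(\mathbf N_t-N_tg_t)+O(\log^2n).
\]
By~\eqref{eq:e2}, \eqref{eq:good2} and~\eqref{eq:q}, it follows that
\[
n(\bar H-H^*)=W+\sum_{t\in T}\ip{\mathbf N_t-N_tg_t}{\psi_t}+n\,\mu\ip{g_T-g}\psi+O(n^p\log^3n).
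\]
Replacing $\mathbf N_t-N_tg_t$ by $Z_t$ costs nothing if $\omega(t)=0$, and otherwise is controlled by~\eqref{eq:c2}. Since $Z_s=\sum_bZ_{bs}$,
\[
\sum_{t\in T}\ip{Z_t}{\psi_t}-\sum_{t\in T_0}\ip{Z_t}{\psi_t}=\sum_{s\in T^\circ\setminus T_0^\circ}\sum_b\ip{Z_{bs}}{\psi_{bs}-\psi_s},
\]
which is controlled by~\eqref{eq:c1} and $|\psi_{bs}-\psi_s|\le C\rho^{|s|}$. Lastly, by orthogonality,
\[
\mu\ip{g-g_T}\psi=\sum_{s\notin T^\circ}\sum_b\mu(bs)\ip{g_{bs}-g_s}{\psi_{bs}-\psi_s},
\]
and each inner sum has modulus at most $C\eta_sw_s$.
\end{proof}

The first theorem gives a rate of concentration for every source in $\G$.

\begin{theorem}\label{thm:rate}
Let $\rho\in(0,1)$ and $g\in\G$, let $\beta$ be arbitrary, and assume~\eqref{eq:D}. Under either prior, for every $p>\max\{\gamma,1/2\}$,
\[
\pi_n\big(|\bar H-H^*|>n^{p-1}\big)=O(1/n),\quad\mbox{a.s.}
\]
\end{theorem}
\begin{proof}
Take $\max\{\gamma,1/2\}<p<1$, and let $T_0$ consist of the root alone. By~\eqref{eq:cgf} and~\eqref{eq:c1}, the first two terms of~\eqref{eq:lin} are $O(\sqrt n\log n)$ with posterior probability $1-O(1/n)$. By~\eqref{eq:sum} and H\"older's inequality, the sum of $w_s$ over any $Cn^p$ words is $O(n^{p-1/2})$. For $s\notin T^\circ$, \eqref{eq:good} gives
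\[
\eta_sw_s\le C(\log n)\min\{n^{-1/2},w_s\}w_s\le C(\log n)n^{p-1}w_s^{2p}.
\]
So $|\bar H-H^*|\le Cn^{p-1}\log^3n$ with posterior probability $1-O(1/n)$. As $p$ is arbitrary, the theorem follows.
\end{proof}

We now state the main result. Let $\widehat H_n$ be the posterior mean of $\bar H$, and let $I_n$ be the closed, equal-tailed credible interval of a fixed level in $(0,1)$.

\begin{theorem}\label{thm:bvm}
Under the assumptions of Theorem~\ref{thm:rate}, suppose that $g$ is not uniform and that $H_{1/2}<2\log(1/\rho)$. Consider either
\begin{itemize}
\item[(a)] the standard prior, with $g$ nondegenerate and $\phi=\psi^*$; or
\item[(b)] the padded prior, with $\phi=\psi$.
\end{itemize}
Let $\sigma_\phi^2=\E\,\phi(X_1|X^0)^2$ and $\widetilde H_n=H^*+n^{-1}\sum_{i=1}^n\phi(X_i|X^{i-1})$. Then $\sigma_\phi^2>0$, and almost surely,
\begin{equation}\label{eq:bvm}
\big\|\pi_n\big(\sqrt n(\bar H-\widetilde H_n)\in\cdot\,\big)-\mathcal N(0,\sigma_\phi^2)\big\|_{\rm TV}\to0,\qquad\sqrt n(\widehat H_n-\widetilde H_n)\to0 .
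\end{equation}
Consequently, $\sqrt n(\widehat H_n-H^*)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_\phi^2)$, and $\Pr(H^*\in I_n)$ converges to the nominal level.
\end{theorem}
\begin{proof}
Positivity of the variance is Lemma~\ref{lem:pos}. Fix $p\in(\gamma,1/2)$. In case~(a), take $d$ from Lemma~\ref{lem:top} and let $T_0^\circ=\{s:|s|<d,\ \omega(s)>0\}$. In case~(b), take $d=d_n$ and $T_0=A^d$. Call $T$ {\em typical} if it is good and its truncation at depth $d$ is $T_0$. Almost surely, typical trees have posterior probability $1-O(n^{-c})$.

{\em Weak convergence.} For typical $T$, every word that contributes to a sum in~\eqref{eq:err} has length at least $d$. By~\eqref{eq:sum},
\[
\sum\nolimits_{|s|\ge d}w_s\le C\rho^{(1-2p)d}=o(1/\log n).
\]
Using~\eqref{eq:good} for the last sum, we get $\mathrm{Err}=o(\sqrt n)$.

Next, $\|\psi_T-\phi\|_\infty\le C\rho^d$, and likewise for $T_0$. Indeed, a leaf $t$ of length less than $d$ occurs only in case~(a), and is then a context, so $\phi=\psi_t$ on $[t]$. At any other leaf, $\psi_T(x)$ and $\phi(x)$ are both averages or values of $\psi$ over pasts sharing their last $d$ symbols with $x$. Since $\ip g\phi=0$,
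\[
\sum_{t\in T_0}\ip{Z_t}{\psi_t}-n(\widetilde H_n-H^*)=\sum_{i=1}^n\big\langle e_{X_i}-g(X^{i-1}),(\psi_{T_0}-\phi)(X^{i-1})\big\rangle .
\]
The tree $T_0$ is deterministic, so by Azuma's inequality and the Borel--Cantelli lemma this is $O(\rho^d\sqrt{n\log n})=o(\sqrt n)$ almost surely. Thus, for typical $T$ and on $\mathcal E$,
\begin{equation}\label{eq:F}
F:=\sqrt n(\bar H-\widetilde H_n)=W/\sqrt n+o(1).
\end{equation}
Also $\sigma_T^2\to\sigma_\phi^2$, by Lemma~\ref{lem:counts}, \eqref{eq:good2} and the bound on $\psi_T-\phi$. Fix a data sequence for which all the almost sure statements hold, and any sequence of typical trees. By~\eqref{eq:cgf}, the law of $F$ given $T$ converges weakly to $\mathcal N(0,\sigma_\phi^2)$.

{\em Total variation.} We isolate one coordinate along which $F$ is almost linear. Choose $a_0,x$ with $\phi(a_0|x)\ne0$. In case~(a), if $x$ has a context, let $s_0$ be that context. In all other cases, let $s_0$ be a suffix of $x$ so long that $\psi(a_0|\cdot)$ has constant sign on $[s_0]$. For large $n$, $s_0$ is a node of every typical tree, and
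\[
\xi:=\int_{[s_0]}g(a_0|\cdot)\,\psi(a_0|\cdot)\,d\mu\ne0 .
\]
Let $\Gamma$ be the sum of $G_t(a_0)$ over the leaves with $[t]\subset[s_0]$. It is a Gamma variable with shape $K_n\sim n\mu(s_0a_0)$. It is independent of the collection $\Xi$ formed by the ratios $G_t(a_0)/\Gamma$ at those leaves and all the other Gamma variables. By Stirling's formula and Scheff\'e's lemma, $Y=\sqrt n\log(\Gamma/K_n)$ converges in total variation to $\mathcal N(0,1/\mu(s_0a_0))$.

Write $F=F_n(Y,\Xi)$. At the leaves concerned, $\sqrt n\,\partial_y\theta_t=\theta_t(a_0)(e_{a_0}-\theta_t)$. Applying~\eqref{eq:identity} with base point $q$, the derivative of $H$ in a direction $\dot q$ is $\mu_q\ip{\dot q}{\psi_q}$. As $\ip q{\psi_q}=0$,
\[
\partial_yF_n(y,\Xi)=\int_{[s_0]}q(a_0|\cdot)\,\psi_q(a_0|\cdot)\,d\mu_q .
\]
A bounded change in $y$ moves $q$ by $O(n^{-1/2})$ in the supremum norm. So, by~\eqref{eq:q}, \eqref{eq:e1} and~\eqref{eq:e3}, this derivative tends to $\xi$ in probability, uniformly for $y$ in compact sets. By a change of variables and Scheff\'e's lemma, the total variation distance between the law of $F$ given $(T,\Xi)$ and
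\[
\mathcal N\big(F_n(0,\Xi),\ \xi^2/\mu(s_0a_0)\big)
\]
tends to zero in probability. Hence the law of $F$ given $T$ is within $o(1)$ of a location mixture of Gaussians with a fixed variance. These mixtures converge weakly to $\mathcal N(0,\sigma_\phi^2)$ and have uniformly Lipschitz densities. Their densities therefore converge pointwise, and so in $L^1$. The sequence of typical trees was arbitrary, so the convergence is uniform over such trees. Averaging over $T$ proves the first part of~\eqref{eq:bvm}.

{\em Posterior mean.} We always have $F=O(\sqrt n)$. By Theorem~\ref{thm:rate} and Azuma's inequality, for each $\epsilon>0$ we have $|F|\le n^\epsilon$ outside an event of posterior probability $O(1/n)$. So events of posterior probability $O(n^{-c})$ contribute $o(1)$ to the mean of $F$. On the remaining event~\eqref{eq:F} holds, and $W/\sqrt n$ has conditional mean zero and bounded variance. This proves the second part of~\eqref{eq:bvm}.

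Finally, the CLT for stationary ergodic martingale differences gives $\sqrt n(\widetilde H_n-H^*)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_\phi^2)$. By~\eqref{eq:bvm}, the endpoints of $I_n$ are
\begin{equation}\label{eq:ends}
\widetilde H_n\pm z_0\sigma_\phi/\sqrt n+o(n^{-1/2}),\quad\mbox{a.s.},
\end{equation}
where $z_0$ is the appropriate normal quantile. The remaining claims follow.
\end{proof}

\noindent{\bf Remarks. }
1. For fixed $D$ and a positive chain with minimal model $T^*$ of depth at most $D$, case~(a) applies with $\rho$ arbitrarily small. Evaluating~\eqref{eq:F} at $G_t=\mathbf N_t+1/2$ shows that the centring $H(T^*,\bar\theta)$ used in~\cite{truly} equals $\widetilde H_n+o(n^{-1/2})$. This recovers Theorem~2 of~\cite{truly}. For the uniform source, the weak convergence step applies unchanged, with $\sigma_\phi=0$.

2. Along the submodel $g(1+\epsilon\phi)$, the Fisher information per symbol and, by~\eqref{eq:identity}, the derivative of the entropy rate at $\epsilon=0$ are both $\sigma_\phi^2$. So the limiting variance is the Cram\'er--Rao bound of this submodel, which in case~(a) preserves the contexts of $g$.

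3. In case~(b), and in case~(a) when no past has a context, $\widetilde H_n=-n^{-1}\log\mu(X_1^n)+O(1/n)$. The posterior is then centred at the ideal code length per symbol.

\section{Counterexamples}

\noindent{\bf A source beyond the threshold. }
We first hide many weak dependencies in the source. Each is too small to pay for a split of the tree, but together they lower the entropy rate by much more than $n^{-1/2}$.

\begin{theorem}\label{thm:sharp}
Let $D_n/\log n\to\infty$. Let $g^{(0)}$ be any positive finite-memory kernel, and suppose $1/2<p<\gamma(g^{(0)},\rho)$. For every $\epsilon>0$ there are a nondegenerate, non-uniform $g\in\G$ with $\|g-g^{(0)}\|_\infty+|g-g^{(0)}|_\rho\le\epsilon$, and integers $n_j\to\infty$, such that under either prior,
\[
\pi_{n_j}\big(\bar H>H^*+n_j^{p-1}\big)\to1,\quad\mbox{a.s.}
\]
In particular, $\Pr(H^*\in I_{n_j})\to0$.
\end{theorem}
\begin{proof}
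Fix $p'\in(p,\gamma(g^{(0)},\rho))$; we may assume that $\epsilon$ is small. Let $k_1$ be large and $k_{j+1}=k_j^2$. We construct kernels $g^{(j)}$ of memory at most $k_j+1$, with stationary laws $\mu^{(j)}$, all within $\epsilon$ of $g^{(0)}$. The constants in~\eqref{eq:gibbs} and~\eqref{eq:mix} are then uniform in $j$.

Suppose $g^{(j-1)}$ is given, and write $k=k_j$, $\mu'=\mu^{(j-1)}$. By~\eqref{eq:gibbs}, $\mu'(s)\ge c(1-C\epsilon)^k\mu^{(0)}(s)$ on $A^k$, so $\sum_{|s|=k}(\mu'(s)\rho^{2k})^{p'}\ge e^{ck}$. The numbers $\mu'(s)\rho^{2k}$ fall into $O(k)$ intervals $[2^{-i},2^{1-i})$, with $i\asymp k$. One of these intervals therefore contains at least $2^{ip'}$ of them. Put $n_j=2^i$. Then $\log n_j\asymp k_j$, and
\begin{equation}\label{eq:many}
\#\{s\in A^k:\ n_j\mu'(s)\rho^{2k}\ge1\}\ge n_j^{p'} .
\end{equation}
Let $v=e_0-e_1$ and $\delta_s=k^{-1}\min\{\rho^k,(n_j\mu'(s))^{-1/2}\}$. For $s\in A^k$ and $x\in[bs]$, define
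\[
g^{(j)}(a|x)=g^{(j-1)}(a|x)+\delta_s\,v(a)v(b)\,\mu'(s)/\mu'(bs).
\]
The increment is $O(\rho^k/k)$ and depends on $k+1$ symbols, so its norm $\|\cdot\|_\infty+|\cdot|_\rho$ is $O(1/k_j)$. For large $k_1$, the kernels stay within $\epsilon$ of $g^{(0)}$ and converge to some $g\in\G$.

The law $\mu'(bs)g^{(j)}(a|bs)=\mu'(bsa)+\delta_s\mu'(s)v(a)v(b)$ has both of its $(k+1)$-block marginals equal to that of $\mu'$. So $\mu^{(j)}$ agrees with $\mu^{(j-1)}$ on words of length at most $k_j+1$. The same is true of $\mu$, which is the weak limit of these laws. Consequently,
\begin{equation}\label{eq:eta}
\eta_s^2\asymp k_j^{-2}\min\{w_s^2,1/n_j\}\quad\mbox{if }|s|=k_j,\qquad\eta_s=0\quad\mbox{if }k_j<|s|<k_{j+1}.
\end{equation}
If $k_{j-1}<|t|\le k_j$, then $[t]\supset[s]$ for some $s\in A^{k_j}$, so $\omega(t)\ge\eta_s\ge e^{-Ck_j}\ge e^{-C|t|^2}$. Thus $g$ is nondegenerate and non-uniform.

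Now let $n=n_j$ with $j$ large, and let $S=A^{k_{j-1}+1}$, so that $g_S=g^{(j-1)}$. By~\eqref{eq:eta}, and since $n\rho^{2k_{j+1}}\to0$, we have $n\eta_s^2\le1$ whenever $|s|>k_{j-1}$. As $k_{j-1}=O(\sqrt{\log n})$, both $|R|$ and $|S|$ are $n^{o(1)}$. For good $T$ and on $\mathcal E$, it follows from~\eqref{eq:haar}, \eqref{eq:good} and~\eqref{eq:q} that $\|q-g_S\|^2\le n^{-1+o(1)}$. By~\eqref{eq:identity} with base point $g_S$, and then~\eqref{eq:e1},
\[
|\bar H-H(g_S)|\le C\mu_q|q-g_S|\le n^{-1/2+o(1)} .
\]
On the other hand, the agreement of the marginals gives $H(g_S)=-\mu\ip g{\log g_S}$. By Pinsker's inequality, \eqref{eq:many} and~\eqref{eq:eta},
\[
H(g_S)-H^*=\mu\,\KL(g\|g_S)\ge\tfrac12\|g-g_S\|^2\ge ck_j^{-2}n^{p'-1}.
\]
Since $p'>p>1/2$, the theorem follows.
\end{proof}

By~\eqref{eq:gibbs}, $\gamma(g,\rho)\to\gamma(g^{(0)},\rho)$ as $\epsilon\to0$. So neither the exponent in Theorem~\ref{thm:rate} nor the threshold in Theorem~\ref{thm:bvm} can be improved.

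\begin{corollary}
Let $D_n/\log n\to\infty$. Under the padded prior, the conclusions of Theorem~\ref{thm:bvm} hold for every non-uniform $g\in\G$ if and only if $\rho\le m^{-1/2}$. The same is true under the standard prior for nondegenerate, non-uniform $g\in\G$.
\end{corollary}
\begin{proof}
If $\rho\le m^{-1/2}$, then every non-uniform $g\in\G$ has $\gamma<1/2$. If $\rho>m^{-1/2}$, apply Theorem~\ref{thm:sharp} to the uniform kernel, for which $\gamma=\log m/\log(m\rho^{-2})>1/2$.
\end{proof}

\noindent{\bf A degenerate source. }
At a finite-memory chain with $\sigma_*^2<\sigma^2$, the posterior mean is superefficient within $\G$. As with Hodges' estimator~\cite{vdv}, this is paid for at nearby sources.

\begin{theorem}\label{thm:hodges}
Let $D_n/\log n\to\infty$ and $D_n=o(n)$, and use the standard prior. For every $\rho\in(0,1)$ there is a non-uniform $g\in\G$ with $\liminf_n\Pr(H^*\in I_n)=0$.
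\end{theorem}
\begin{proof}
Take a small open ball, in the norm $\|\cdot\|_\infty+|\cdot|_\rho$, about a positive non-uniform i.i.d.\ kernel. Let $\mathcal B$ be the closure of the finite-memory kernels in it. On $\mathcal B$, $\var_0u\le C|g|_\rho$ is small, so the vector $\psi(x)$ is nonzero for every $x$. Block probabilities and $H(g)$ are continuous in $g$, and $I_n$ is a closed interval depending on finitely many symbols. Hence the sets
\[
U_j=\{g\in\mathcal B:\ \Pr\nolimits_g(H(g)\in I_n)<1/j\ \mbox{ for some }n\ge j\}
\]
are open. By Baire's theorem, it suffices to show that each of them is dense.

Let $g$ in the ball have memory at most $k\ge1$. We first find an arbitrarily close finite-memory kernel with $\psi\ne\psi^*$. Let $x$ be the all-zero past and let $y\in[10^k]$. Choose a vector $v$ with zero sum and $\ip v{\psi(x1)}\ne0$, and put $g'=g+\epsilon1_{[0^{k+1}1]}v$. Primes denote objects defined from $g'$. The kernel $g'$ is constant on $[0^k]$, so $x$ and $y$ have the same context. The function $u'$ depends on the last $k+2$ symbols, and tends to $u$ as $\epsilon\to0$. The equation $u'=h'-H(g')+P'u'$ therefore gives
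\[
u'(x0)=u'(y0),\qquad u'(x1)-u'(y1)=\epsilon\ip v{\psi(x1)}+o(\epsilon).
\]
So $\psi'(x)\ne\psi'(y)$ for small $\epsilon>0$. Thus $\chi=\psi'-(\psi')^*$ satisfies $V:=\E_{g'}\,\chi(X_1|X^0)^2>0$.

For fixed $z>0$, consider the kernels $g_n=g'(1+z\chi/\sqrt n)$, which have bounded memory and tend to $g'$. By~\eqref{eq:identity}, $\sqrt n(H(g_n)-H(g'))\to zV$. As $D_n=o(n)$, the log-likelihood ratio of $g_n$ to $g'$ for $X_{-D+1}^n$ is, under $g'$,
\[
\frac z{\sqrt n}\sum_{i=1}^n\chi(X_i|X^{i-1})-\frac{z^2V}2+o_P(1).
\]
Let $\widetilde H_n$ and $\sigma_*$ be those of $g'$. By the martingale CLT, this log-likelihood ratio and $\sqrt n(\widetilde H_n-H(g'))$ are asymptotically jointly normal and uncorrelated. By Le Cam's first and third lemmas~\cite[Ch.~6]{vdv}, the laws under $g_n$ are contiguous to those under $g'$, and $\sqrt n(\widetilde H_n-H(g'))$ has the same limit $\mathcal N(0,\sigma_*^2)$ under $g_n$. Theorem~\ref{thm:bvm}(a) applies to $g'$, so by contiguity~\eqref{eq:ends} holds in probability under $g_n$. Hence
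\[
\Pr\nolimits_{g_n}(H(g_n)\in I_n)\to\Pr\big(|\mathcal N(0,\sigma_*^2)-zV|\le z_0\sigma_*\big).
\]
For large $z$ this is less than $1/j$, and then $g_n\in U_j$ for all large $n$. So $U_j$ is dense.
\end{proof}

\section{Concluding Remarks}

The BCT posterior gives asymptotically valid confidence statements about the entropy rate for a large class of infinite-memory sources, with no knowledge of the rate at which their memory decays. The boundary of this class is set by the R\'enyi entropy rate of order $1/2$: it is reached when the number of nodes that can carry detectable dependence grows like $\sqrt n$. Padding the prior removes the one other obstruction, and only requires setting the stopping probability to zero at the first $d_n$ levels of the CTW recursion.

Some questions are left open. We have not treated the boundary case $\gamma=1/2$, kernels with zeros, or memory that decays more slowly than exponentially. Also, Theorem~\ref{thm:sharp} concerns the BCT posterior and not all estimators, so it is natural to ask how far beyond the threshold a bias correction can restore coverage.

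\end{document}
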